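# Which solution does the Wang–Huang Newton method select on convex problems with singular Hessian matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Huang proposed a Newton-type method whose direction contains the square of the inverse regularized Hessian. We ask which minimizer it selects when there are many. We treat $C^3$ convex functions and regularization proportional to the gradient norm. A run is called regular if it is infinite and bounded, its regularization parameter has lower limit zero, and $\|\nabla f\|^2/(f-f^*)$ does not tend to zero along it. If the solution set is compact and the Hessian is nonzero on it, the starting points of regular runs have density one at every solution. We prove that every regular run asymptotically follows a projected gradient flow that increases curvature along the solution set. Moreover, $\limsup k(f(x_k)-f^*)=1/(4\nu\sigma_{\min}^2)$, a constant that depends only on two parameters of the method. No error bound or manifold structure is assumed. Under a Sard-type condition, this upper limit is a limit, and every cluster point satisfies the first-order condition for maximizing a Hessian eigenvalue over the solution set. We also give conditions under which the locally sharpest solutions attract the method and solutions with a local error bound are avoided.

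**Keywords:** convex optimization; regularized Newton method; singular Hessian matrices; nonisolated solutions; implicit bias

**Mathematics Subject Classification:** 49M15, 90C25, 37N40

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is convex and $C^3$, with minimum value $f^*$ and nonempty solution set $S$. We write $g=\nabla f$, $G=\nabla^2f$, $g_k=g(x_k)$ and $G_k=G(x_k)$, and we use the Euclidean norm. Throughout, $G$ is assumed to be nonzero at some solution. The largest eigenvalue $\lambda_1(y)$ of $G(y)$ is called the *sharpness* of $y\in S$.

If $S$ has more than one point, then $G$ is singular on $S$. The usual remedy is the regularized Newton direction

$$d_k=-(G_k+\mu_kI)^{-1}g_k. \tag{1.2}$$

Polyak [3] took $\mu_k=\|g_k\|$, and Mishchenko [4] obtained a global $O(k^{-2})$ rate with $\mu_k$ proportional to $\|g_k\|^{1/2}$. Li et al. [2] took $\mu_k$ proportional to $\|g_k\|$ and assumed the local error bound

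$$\operatorname{dist}(x,S)\le C\|g(x)\| \tag{1.3}$$

near a solution. Started close to that solution, their method converges quadratically to a nearby one.

Fan and Yuan [5] added the correction $\mu_k(G_k+\mu_kI)^{-1}d_k$ to (1.2). Wang and Huang [1] use a multiple of this correction alone:

$$\bar d_k=-\nu\mu_k^2(G_k+\mu_kI)^{-2}g_k,\qquad \mu_k=\sigma_k\|g_k\|^\delta, \tag{1.4}$$

where $\nu>0$, $0<\delta\le1$ and $\sigma_k\ge\sigma_{\min}>0$. They prove $\liminf\|g_k\|=0$ under boundedness assumptions. Since the method is designed for singular problems, it is natural to ask *which* solution it finds.

We study this question for the classical exponent $\delta=1$. For $y\in S$ and a unit vector $u$ in the range of $G(y)$, put

$$W(y,u)=\tfrac12u^{\mathrm T}G(y)^+u,$$

where $G^+$ is the Moore–Penrose inverse. Small values of $W$ mean large curvature. For regular runs (Assumption 3.1), we prove the following.

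1. On the time scale $\log k$, the pair $(x_k,g_k/\|g_k\|)$ follows the projected gradient flow of $W$. The error $f(x_k)-f^*$ has exact order $1/k$, and $\limsup k(f(x_k)-f^*)=1/(4\nu\sigma_{\min}^2)$ for every $f$ (Theorem 3.1).
2. If the stationary values of the flow contain no interval, then this upper limit is a limit and all cluster points are stationary (Theorem 3.2). This condition holds, for example, if $f$ is $C^\infty$ and $S$ is semialgebraic.
3. Suppose in addition that $S$ is compact. A strict local maximizer of the sharpness that is isolated among stationary points attracts an open set (Theorem 3.3). For $C^\infty$ functions, almost no run from an open set of density one at $S$ converges to a solution satisfying (1.3), apart from two degenerate cases (Theorem 3.4).

Example 4.1 shows that a single vertex of a polyhedral solution set can attract every regular run, however close to another solution the run starts.

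The closest earlier results concern a bias toward *flat* minima. Arora, Li and Panigrahi [6] derived a sharpness-reducing flow for normalized gradient descent near a manifold of minimizers, on finite rescaled time intervals. Josz [7] obtained results for that method that are uniform in time and allow nonsmooth functions. Caporali, Altschuler and Hanin [8] proved a drift toward flat minima for damped Polyak steps, uniformly in time. Their effective step sizes have order $1/k$, as ours do. They assume a manifold of minimizers with quadratic growth, and their drift comes from oscillation across it. Here the drift has the opposite sign, there is no oscillation, and the analysis continues on the boundary of $S$, where the error bound fails.

Izmailov, Kurennoy and Solodov [9] showed that solutions without an error bound attract Newton-type methods locally, under a 2-regularity condition that we do not need. Attouch and Czarnecki [10] studied the selection produced by adding a slowly vanishing convex term to a gradient system. In our setting the vanishing term is created by the method itself, and it is concave in $y$.

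The main difficulty is that, near the boundary of $S$, we cannot compare the small eigenvalues of $G_k$ with $\mu_k$. We instead test the step against vectors pointing to $S$ and use Glaeser's inequality [11] to charge all errors to the decrease of $f$. The passage from a limit flow to cluster points follows the dynamical approach of Benaïm [12]. Theorem 3.4 uses the classical invariant cone argument; see [13] for saddle avoidance with vanishing step sizes.

Section 2 recalls the algorithm and defines the flow. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

## 2. The algorithm

The following is the method of [1] with $\delta=1$.

**Algorithm 2.1**

**step 0:** Choose $x_0$, $\nu>0$, $\sigma_0\ge\sigma_{\min}>0$, $\beta,\eta\in(0,1)$, $\tau\in(0,1]$, $0<\gamma_1<1<\gamma_2$ and $0<\eta_1<\eta_2\le1$. Put $q_0=f(x_0)$ and $k=0$.

**step 1:** Stop if $g_k=0$. Otherwise put $\mu_k=\sigma_k\|g_k\|$ and compute $\bar d_k$ from (1.4).

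**step 2:** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ with

$$f(x_k+\alpha_k\bar d_k)\le q_k+\eta\alpha_kg_k^{\mathrm T}\bar d_k.$$

Put $x_{k+1}=x_k+\alpha_k\bar d_k$ and $q_{k+1}=\tau f(x_{k+1})+(1-\tau)q_k$.

**step 3:** Put $\sigma_{k+1}=\max\{\sigma_{\min},\gamma_1\sigma_k\}$ if $\alpha_k\ge\eta_2$, $\sigma_{k+1}=\gamma_2\sigma_k$ if $\alpha_k<\eta_1$, and $\sigma_{k+1}=\sigma_k$ otherwise. Increase $k$ and return to step 1.

By induction, $f(x_k)\le q_k$ and $q_k$ decreases [1, Lemma 3.1]. For $x\notin S$ and $\sigma>0$, write

$$\mu=\sigma\|g\|,\quad R=\mu(G+\mu I)^{-1},\quad r=Rg,\quad \bar d=-\nu Rr,\quad x^+=x+\bar d.$$

Then $0\prec R\preceq I$, and

$$GR=\mu(I-R),\quad g^{\mathrm T}\bar d=-\nu\|r\|^2,\quad \|\bar d\|\le\nu\|r\|,\quad \bar d^{\mathrm T}G\bar d\le\nu^2\mu\|r\|^2. \tag{2.1}$$

From now on we normalize $f^*=0$ and $0\in S$. We need an elementary fact about the Hessian on $S$.

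**Lemma 2.1.** *The space $K=\ker G(y)$ is the same for all $y\in S$, and $S\subset K$. On $S$, the function $\lambda_1$ is convex and $W(\cdot,u)$ is concave.*

*Proof.* The function

$$(y,v)\mapsto\tfrac12v^{\mathrm T}G(y)v=\lim_{s\to0}f(y+sv)/s^2$$

is jointly convex on $S\times R^n$. If it vanishes at $(y_0,v)$, then it vanishes on the segment from $(y_0,v)$ to $(y_1,0)$, for any $y_1\in S$. Thus $G(y)v=0$ on $[y_0,y_1)$, and at $y_1$ by continuity. For $y\in S$, the gradient vanishes on $[0,y]$, so $G(0)y=0$.

Finally, $\lambda_1(y)=\max_{\|v\|=1}v^{\mathrm T}G(y)v$, and $-W(y,u)=\inf_v\{\frac12v^{\mathrm T}G(y)v-u^{\mathrm T}v\}$. Both are convex in $y$. □

With respect to $R^n=K\oplus K^\perp$, write

$$x=(y,z),\qquad g=(b,p),\qquad G=\begin{pmatrix}G_{yy}&E^{\mathrm T}\\E&A\end{pmatrix}.$$

On $S$ we have $G_{yy}=0$, $E=0$ and $A\succ0$. For $y\in K$ near $S$, put $B(y)=A(y,0)^{-1}$, and extend $W$ by $W(y,u)=\frac12u^{\mathrm T}B(y)u$.

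Let $\mathbb S$ be the unit sphere of $K^\perp$, and let $N_S(y)$ be the normal cone to $S$ in $K$. The limit flow on $S\times\mathbb S$ is

$$\dot y\in-\nabla_yW(y,u)-N_S(y),\qquad \dot u=-\sigma_{\min}^2\big(B(y)u-2W(y,u)u\big). \tag{2.2}$$

Solutions are locally absolutely continuous curves that satisfy (2.2) almost everywhere. The derivative of a curve in $S$ is orthogonal to $N_S(y)$ wherever it exists. Hence

$$\frac{d}{dt}W=-\|\dot y\|^2-\sigma_{\min}^{-2}\|\dot u\|^2. \tag{2.3}$$

A rest point $(y,u)$ is called a *stationary pair*, $y$ a *stationary point*, and $W(y,u)$ a *stationary value*. Differentiating $A^{-1}$ shows that $(y,u)$ is stationary exactly when, with $\lambda=1/(2W(y,u))$,

$$G(y)u=\lambda u,\qquad D^3f(y)[u,u,y'-y]\le0\quad\text{for all }y'\in S. \tag{2.4}$$

For a simple eigenvalue $\lambda$, this is the usual first-order condition for maximizing that eigenvalue over $S$.

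## 3. Convergence analysis

We use two assumptions. The second is needed only from Theorem 3.2 onward.

**Assumption 3.1.** The run is *regular*: it is infinite and bounded, and

$$\liminf_{k\to\infty}\mu_k=0,\qquad \limsup_{k\to\infty}\frac{\|g_k\|^2}{f(x_k)}>0. \tag{3.1}$$

**Assumption 3.2.** The set of stationary values has empty interior.

**Remark 3.1.** The first condition in (3.1) holds for every infinite run if $\nu\|G(x)\|\le2(1-\eta)$ on $R^n$. Indeed, all steps are then unit steps, $\sigma_k\le\sigma_0$ and $\sum\|r_k\|^2<\infty$, which forces $g_k\to0$. The second condition holds if the run clusters at a solution satisfying (1.3), because $f\le\|g\|\operatorname{dist}(x,S)$. Lemma 3.4 supplies regular runs without either hypothesis.

Assumption 3.2 holds if $f$ is $C^\infty$ and $S$ is a countable union of $C^\infty$ submanifolds $\mathcal M_i$, as every semialgebraic set is. A stationary pair is then a critical point of $W$ on some $\mathcal M_i\times\mathbb S$, and Sard's theorem applies.

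**Lemma 3.1.** *If a run is infinite and bounded and $\liminf\mu_k=0$, then $f(x_k)\to0$. Moreover, $\alpha_k=1$ and $\sigma_k=\sigma_{\min}$ for all large $k$.*

*Proof.* Since $q_k$ converges, so does $f(x_{k+1})=(q_{k+1}-(1-\tau)q_k)/\tau$. A subsequence of $g_k$ tends to zero, so the limit is zero. Hence $g_k\to0$.

By (2.1) and Taylor's formula,

$$f(x_k+\bar d_k)\le f(x_k)-\nu\|r_k\|^2\big(1-\nu\mu_k/2-C\|g_k\|\big).$$

Suppose that $k$ is large and $\mu_k\le\bar\mu:=(1-\eta)/\nu$. Then $\alpha_k=1$, and

$$g_{k+1}=(I-\nu G_kR_k^2)g_k+O(\|g_k\|^2),\qquad 0\preceq\nu G_kR_k^2\preceq I.$$

Thus $\gamma_1\|g_{k+1}\|\le\|g_k\|$, and $\mu_{k+1}\le\max\{\sigma_{\min}\|g_{k+1}\|,\mu_k\}\le\bar\mu$. By induction, all later steps are unit steps, and $\sigma_k$ reaches $\sigma_{\min}$. □

Next we expand $f$ near $S$. Fix a compact set $\Omega$ that meets $S$. Write $p=\rho u$ with $\rho=\|p\|$ and $u\in\mathbb S$, and put

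$$F(y)=\inf_zf(y,z),\qquad L=A^{-1}E,\qquad H=G_{yy}-E^{\mathrm T}A^{-1}E.$$

The function $F$ is convex and nonnegative, and it vanishes on $S$.

**Lemma 3.2.** *The function $F$ is $C^3$ near $S$. For $y^*\in S$, put $e=y-y^*$ and $h=\nabla F(y)^{\mathrm T}e$, so that $h\ge F(y)$. As $f(x)\to0$ with $x\in\Omega$, uniformly for bounded $y^*$,*

$$f=F+\rho^2(W+o(1)),\qquad \|b\|^2=o(f), \tag{3.2}$$

$$b-L^{\mathrm T}p=\nabla F+\rho^2(\nabla_yW+o(1)), \tag{3.3}$$

$$\|He\|=o(\sqrt h+\rho). \tag{3.4}$$

*Proof.* By compactness, it suffices to let $x$ tend to a point $\bar y\in S$. Near $\bar y$, the equation $\nabla_zf(y,z)=p$ defines a $C^2$ function $z=Z(y,p)$, with $\partial_yZ=-L$ and $\partial_pZ=A^{-1}$. We have

$$F(y)=f(y,Z(y,0)),\quad \nabla F(y)=b(y,Z(y,0)),\quad \nabla^2F(y)=H(y,Z(y,0)).$$

In particular, $F$ is $C^3$. Also,

$$f(y,Z(y,p))=F(y)+\int_0^1s\,p^{\mathrm T}A(y,Z(y,sp))^{-1}p\,ds.$$

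This gives the first part of (3.2). Differentiating in $y$ and using $L(\bar y)=0$ gives (3.3).

The matrix function $H$ is $C^1$, positive semidefinite, and zero at $\bar y$. Therefore $DH(\bar y)=0$. It follows that $\nabla^2F$ and $D^3F$ vanish at $\bar y$. Since $z-Z(y,0)=O(\rho)$ and $E(\bar y)=0$, we also obtain

$$H=\nabla^2F+o(\rho),\qquad b=\nabla F+o(\rho). \tag{3.5}$$

We now use Glaeser's argument. Let $\phi$ be $F$ or $h$, as a function of $y$. It is nonnegative and $C^2$, and its first two derivatives tend to zero at $\bar y$, uniformly for bounded $y^*$. For any $\kappa>0$ and all $y$ sufficiently close to $\bar y$,

$$0\le\phi\big(y-\nabla\phi(y)/\kappa\big)\le\phi(y)-\|\nabla\phi(y)\|^2/(2\kappa).$$

Thus $\|\nabla F\|^2=o(F)$ and $\|\nabla h\|^2=o(h)$. Since $\nabla^2F\,e=\nabla h-\nabla F$, the remaining claims follow from (3.5). □

We now estimate one step. Fix $M\ge3+\max_{(S\cap\Omega)\times\mathbb S}W$, and define

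$$D(\varepsilon)=\{x\in\Omega:\ 0<f(x)\le\varepsilon,\ f(x)\le M\rho^2\},\qquad \theta=\|r\|^2/\rho^2.$$

The symbols $o$ and $O$ below refer to $\varepsilon\to0$. They are uniform for $x\in D(\varepsilon)$, $\sigma\in[\sigma_{\min},\sigma_0]$ and bounded $y^*\in S$. A superscript $+$ now denotes the value at $x^+$.

**Lemma 3.3.** *On $D(\varepsilon)$ we have $\rho^2=O(\theta)$, $\theta=o(1)$, $F=o(\theta)$, and*

$$f^+=f-\nu\rho^2\theta(1+o(1)), \tag{3.6}$$

$$p^+=\rho\big(u-\nu\sigma^2\rho^2Bu+o(\theta)\big), \tag{3.7}$$

$$\tfrac12\|y^+-y^*\|^2\le\tfrac12\|y-y^*\|^2-\nu\rho^2\nabla_yW^{\mathrm T}(y-y^*)+o(\theta). \tag{3.8}$$

*Moreover, the Jacobian of $x\mapsto x^+$ is $I+o(1)$.*

*Proof.* By (3.2), $b=o(\rho)$ and $\mu=\sigma\rho(1+o(1))$. For any $w$, the second block row of $(G+\mu I)Rw=\mu w$ gives

$$(Rw)_z=(A+\mu I)^{-1}\big(\mu w_z-E(Rw)_y\big).$$

Let $\Pi$ be the orthogonal projector onto $K^\perp$. Since $E=o(1)$, we obtain

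$$\|R\Pi\|=\|\Pi R\|=o(1),\qquad r_z=\sigma\rho^2(Bu+o(1))+o(\|r\|).$$

The first relation gives $\|r\|\le\|b\|+o(\rho)=o(\rho)$, so $\theta=o(1)$. The second gives $\rho^2=O(\|r\|)$, and hence $\|r\|=O(\theta)$.

Taylor's formula and (2.1) give (3.6). They also give

$$p^+-p=-\nu\mu\Pi(I-R)r+O(\|r\|^2),$$

which yields (3.7).

To prove (3.8), put $\tilde e=(e,-Le)$, so that $G\tilde e=(He,0)$. By (2.1) and (3.4),

$$\big|(g-Rr)^{\mathrm T}\tilde e\big|=\frac1\mu\big|((I+R)r)^{\mathrm T}G\tilde e\big|\le\frac{2\|r\|\|He\|}{\mu}=o\big(\sqrt{\theta h}+\|r\|\big)=o(\theta+h).$$

By (3.3), $g^{\mathrm T}\tilde e=h+\rho^2\nabla_yW^{\mathrm T}e+o(\theta)$. Since $L=o(1)$, it follows that

$$(Rr)_y^{\mathrm T}e=(1+o(1))h+\rho^2\nabla_yW^{\mathrm T}e+o(\theta). \tag{3.9}$$

This proves (3.8), because $h\ge0$, $y^+-y=-\nu(Rr)_y$ and $\|y^+-y\|^2=o(\theta)$. If $y^*$ is the point of $S$ nearest to $y$, then $e=o(1)$, and (3.9) gives $F\le h=o(\theta)$.

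Finally, let a prime denote differentiation in a unit direction, and put $P=G/\mu$. Then $R'=-RP'R$. Since $\|RP\|\le1$, we have $\|RP'\|\le(\|G'\|+\sigma\|G\|)/\mu$. Therefore

$$\|\bar d'\|\le\nu\Big(2(\|G'\|+\sigma\|G\|)\frac{\|r\|}{\mu}+\|RG\|\Big), \tag{3.10}$$

and the right side is $o(1)$. □

Put $V=f/\rho^2$. From (3.6) and (3.7),

$$\begin{aligned}
\log\rho^+&=\log\rho-2\nu\sigma^2\rho^2W+o(\theta),\\
u^+&=u-\nu\sigma^2\rho^2(Bu-2Wu)+o(\theta),\\
V^+&=V-\nu\theta+4\nu\sigma^2\rho^2WV+o(\theta)\le V-\nu\theta/2+C\rho^2.
\end{aligned} \tag{3.11}$$

The next lemma shows that these estimates persist along a run.

**Lemma 3.4.** *For small $\varepsilon$, if $x\in D(\varepsilon)$ and $x^+\in\Omega$, then $x^+\in D(\varepsilon)$. Consequently:*

*(i) For each regular run, $\Omega$ and $M$ can be chosen so that the run eventually stays in every $D(\varepsilon)$.*

*(ii) If $S$ is compact, there is an open set $\mathcal U$ from which all runs are regular, use only unit steps, and visit only points where the step has an invertible Jacobian. For every $y\in S$ and $v\notin K$, it contains $y+sv$ for all small $s>0$. In particular, $\mathcal U$ has Lebesgue density one at every solution.*

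*Proof.* By Lemma 3.3, $0<f^+<f$. If $V\le M-1$, then $V^+\le M$ by (3.11). If $V>M-1$, then $F\ge\rho^2$ by (3.2). In that case $\rho^2=o(\theta)$, so $V^+\le V$. This proves the invariance.

For (i), let $\Omega$ contain the run. By Lemma 3.1, (3.1) and (3.2), we have $f(x_k)\le M\rho_k^2$ infinitely often if $M$ is large. Now apply the invariance.

For (ii), take the compact set $\Omega=\{f\le1\}$. For each large integer $M$, choose $\varepsilon_M<1$ so that, on $D(\varepsilon_M)$, the invariance holds, the unit step is accepted, and the Jacobian is invertible. By (3.6), we may also require $f-f^+\ge c\rho^4\ge cf^2/M^2$ for some $c>0$. Runs starting there have $f(x_k)\to0$ and $\sigma_k=\max\{\sigma_{\min},\gamma_1^k\sigma_0\}$, so they are regular. Put

$$\mathcal U=\bigcup_M\{0<f<\varepsilon_M,\ f<M\rho^2\}.$$

At $y+sv$, the ratio $V$ tends to $v^{\mathrm T}G(y)v/(2\|G(y)v\|^2)\in(0,\infty)$ as $s\to0$. Hence $y+sv\in\mathcal U$ for small $s>0$. The density statement follows by dominated convergence. □

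A *tail in $D(\varepsilon)$* is an infinite sequence in $D(\varepsilon)$ with $x_{k+1}=x_k^+$ and $\sigma=\sigma_{\min}$. For a tail, put

$$t_k=\nu\sum_{j<k}\rho_j^2,\qquad \omega_k=(y_k,u_k),\qquad W_k=W(\omega_k).$$

Its *interpolant* is the piecewise linear curve with value $\omega_k$ at time $t_k$.

**Lemma 3.5.** *For small $\varepsilon$, every tail in $D(\varepsilon)$ has $t_k\to\infty$. Given tails in $D(\varepsilon_i)$ with $\varepsilon_i\to0$, a subsequence of their interpolants converges locally uniformly to a solution of (2.2).*

*Proof.* Summing the last inequality in (3.11) gives, for $k\le m$,

$$\sum_{j=k}^{m-1}\theta_j\le C(1+t_m-t_k),\qquad V_m\le V_k+C(t_m-t_k). \tag{3.12}$$

If $t_k$ were bounded, then $\rho_k\to0$ and $\sum\theta_k<\infty$. By (3.11), $\log\rho_k$ would converge, which is impossible.

By (3.12), errors of size $o(\theta_j)$ sum to $o(1)$ on bounded time intervals. Also,

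$$\frac{\|y_{j+1}-y_j\|^2}{t_{j+1}-t_j}\le\nu\theta_j,$$

so the $y$-components of the interpolants are bounded in $H^1(0,T)$ for every $T$. Together with (3.11), this gives

$$\|\omega_m-\omega_k\|\le C\sqrt{t_m-t_k}+o(1)\qquad\text{if }0\le t_m-t_k\le1. \tag{3.13}$$

The mesh sizes tend to zero. The Arzelà–Ascoli argument therefore gives a subsequential limit $(y,u)$ with values in $S\times\mathbb S$ and with $y\in H^1_{\rm loc}$.

Summing the second line of (3.11) gives the equation for $u$. Summing (3.8) gives, for all $y^*\in S$ and $s<t$,

$$\tfrac12\|y(t)-y^*\|^2-\tfrac12\|y(s)-y^*\|^2\le-\int_s^t\nabla_yW^{\mathrm T}(y-y^*).$$

Wherever $\dot y$ exists, we obtain $(\dot y+\nabla_yW)^{\mathrm T}(y-y^*)\le0$ for all $y^*\in S$. This is the inclusion in (2.2). □

**Lemma 3.6.** *Let $c<c'$, where $c$ is not a stationary value. For small $\varepsilon$, no tail in $D(\varepsilon)$ has $W_k\le c$ and $W_m\ge c'$ with $k<m$.*

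*Proof.* Otherwise, take such tails with $\varepsilon_i\to0$. Start each one at the last index before $m$ at which $W\le c$, and let $\omega$ be a limit given by Lemma 3.5. By (3.13), $W(\omega(0))=c$, and the times needed to reach $c'$ are bounded away from zero. Hence $W(\omega(t))\ge c$ on an initial interval. By (2.3), $\omega$ is at rest there, so $c$ is a stationary value. □

We can now prove the main results.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Then $(x_k,g_k/\|g_k\|)-\omega_k\to0$. For any indices $k_i\to\infty$, the interpolants of the tails starting at $x_{k_i}$ have a subsequence that converges locally uniformly to a solution of (2.2). Both $f(x_k)-f^*$ and $\|g_k\|^2$ have exact order $1/k$, and*

$$\limsup_{k\to\infty}k\,(f(x_k)-f^*)=\frac1{4\nu\sigma_{\min}^2}. \tag{3.14}$$

*Proof.* The first two claims follow from (3.2) and Lemmas 3.1, 3.4 and 3.5. Discard finitely many iterates, so that the run is a tail, and write $f_k=f(x_k)$. By (3.11) and (3.6),

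$$\rho_{k+1}^{-2}-\rho_k^{-2}=4\nu\sigma_{\min}^2W_k+o(\theta_k/\rho_k^2),\qquad \frac1{f_{k+1}}-\frac1{f_k}\ge\frac{\nu\theta_k}{2M^2\rho_k^2}.$$

The second relation gives $\sum_{j<k}\theta_j/\rho_j^2=O(1/f_k)=O(\rho_k^{-2})$. Summing the first therefore gives

$$\rho_k^{-2}\sim4\nu\sigma_{\min}^2\Sigma_k,\qquad \Sigma_k=\sum_{j<k}W_j. \tag{3.15}$$

The numbers $W_k$ and $V_k$ lie between positive constants, so the orders are as claimed.

Next we show that $V_k-W_k\to0$. By (3.2), $V_k-W_k=F(y_k)/\rho_k^2+o(1)$. Fix $T\in(0,1)$, and let $I_k=\{j<k:t_k-t_j\le T\}$. For large $k$, Lemma 3.3 and (3.12) give

$$\nu\sum_{j\in I_k}\rho_j^2\ge T/2,\qquad \sum_{j\in I_k}F(y_j)=o(1).$$

So some $j\in I_k$ has $V_j-W_j=o(1)$. By (3.12) and (3.13), $V_k-W_k\le C\sqrt T+o(1)$. Since $T$ is arbitrary and $F\ge0$, the claim follows. Hence

$$4\nu\sigma_{\min}^2\,kf_k\sim kW_k/\Sigma_k. \tag{3.16}$$

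Fix $a\in(0,1)$. For $ak\le j\le k$, the differences $t_k-t_j$ are bounded. Lemma 3.5 and (2.3) then give $W_k\le W_j+o(1)$, uniformly in such $j$. Thus $\limsup kW_k/\Sigma_k\le1/(1-a)$.

On the other hand, if $kW_k\le(1-a)\Sigma_k$ for all large $k$, then $\Sigma_k=O(k^{1-a})$, which is false. Letting $a\to0$ proves (3.14). □

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold. There is $\lambda^*>0$ such that every cluster point of $(x_k,g_k/\|g_k\|)$ satisfies (2.4) with $\lambda=\lambda^*$. Moreover,*

$$k\,(f(x_k)-f^*)\to\frac1{4\nu\sigma_{\min}^2},\qquad k\|g_k\|^2\to\frac{\lambda^*}{2\nu\sigma_{\min}^2}. \tag{3.17}$$

*If there are at most countably many stationary points, then $x_k$ converges.*

*Proof.* If $\liminf W_k<\limsup W_k$, choose $c<c'$ strictly between them, with $c$ not a stationary value. This contradicts Lemma 3.6. So $W_k$ has a positive limit, which we call $1/(2\lambda^*)$.

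Every cluster point is the initial point of a limit solution on which $W$ is constant. By (2.3), it is stationary. The limits (3.17) follow from (3.15) and (3.16).

Finally, $x_{k+1}-x_k\to0$, so the cluster set of $x_k$ is connected. If it is countable, it is a single point. □

We call $\lambda^*$ the *selected eigenvalue*. The next theorem describes runs that start in a direction of largest curvature.

**Theorem 3.3.** *Suppose $S$ is compact and Assumption 3.2 holds. Let $\bar y\in S$, and let $v$ be a unit eigenvector for $\lambda_1(\bar y)$.*

*(i) The eigenvalue $\lambda^*(s)$ selected by the run from $\bar y+sv$ satisfies $\liminf_{s\downarrow0}\lambda^*(s)\ge\lambda_1(\bar y)$. The inequality is strict unless $(\bar y,v)$ is stationary.*

*(ii) Let $\bar y$ be a strict local maximizer of $\lambda_1$ on $S$, with no other stationary point in some neighborhood. Then $\bar y$ is an extreme point of $S$. For each small $s>0$, all runs from a neighborhood of $\bar y+sv$ converge to $\bar y$.*

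*Proof.* For one fixed $M$, these starting points lie in $D(\varepsilon)$ with $\varepsilon\to0$ as $s\to0$. After a fixed number $k_0$ of steps, $\sigma_k=\sigma_{\min}$. By Lemma 3.3, $\omega_{k_0}\to(\bar y,v)$ as $s\to0$. Put $\bar c=W(\bar y,v)=1/(2\lambda_1(\bar y))$.

(i) Choose $s_i\to0$ realizing the lower limit. After passing to a subsequence, the interpolants converge to a solution $\omega$ starting at $(\bar y,v)$. Lemma 3.6 and Assumption 3.2 give

$$\limsup_i\frac1{2\lambda^*(s_i)}\le W(\omega(1))\le\bar c.$$

By (2.3), the last inequality is strict unless $(\bar y,v)$ is stationary.

(ii) A strict local maximizer of a convex function is an extreme point. Choose $\kappa>0$ so that every $y\in S$ with $0<\|y-\bar y\|\le2\kappa$ is nonstationary and has $\lambda_1(y)<\lambda_1(\bar y)$.

Since $W\ge1/(2\lambda_1)$, there is $c'>\bar c$ such that $W>c'$ over the compact shell $\{y\in S:\kappa\le\|y-\bar y\|\le2\kappa\}$. Choose $c\in(\bar c,c')$ that is not a stationary value. For small $s$, runs starting sufficiently near $\bar y+sv$ have $W_{k_0}<c$. By Lemma 3.6, $W_k<c'$ for all $k\ge k_0$.

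Their steps and their distances to $S$ are uniformly $o(1)$, so they cannot cross the shell. By Theorem 3.2, their only cluster point is $\bar y$. □

The last theorem concerns solutions satisfying (1.3), near which the method of [2] converges quadratically. For Algorithm 2.1, they are avoided except in degenerate cases.

**Theorem 3.4.** *Suppose $f$ is $C^\infty$, $S$ is compact, and Assumption 3.2 holds. The following is true for almost every $x_0\in\mathcal U$. If the run converges to a point $\bar y$ near which (1.3) holds, and the nonzero eigenvalues of $G(\bar y)$ are simple, then the first and second derivatives of $\lambda_1$ along $S$ both vanish at $\bar y$.*

*Proof.* We first identify the limit. For $y\in K$ tending to $\bar y$, Lemma 2.1 gives $\|g(y,0)\|=o(\operatorname{dist}(y,S))$. Thus (1.3) implies that $S$ is a neighborhood of $\bar y$ in $K$.

There are finitely many stationary pairs over $\bar y$, and $u_{k+1}-u_k\to0$. By Theorem 3.2, $\omega_k$ converges to a critical point $\bar\omega=(\bar y,\bar u)$ of $W$ on $K\times\mathbb S$.

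**Case (i).** The Hessian of $W$ at $\bar\omega$ is positive semidefinite. Its $u$-block shows that $\bar u$ is an eigenvector for $\lambda_1(\bar y)$. Its $y$-block is negative semidefinite by Lemma 2.1, so this block is zero, and the mixed block is then zero as well. By the implicit function theorem, $1/(2\lambda_1(y))=\min_uW(y,u)$ has zero gradient and zero Hessian at $\bar y$. This is the asserted conclusion.

**Case (ii).** The Hessian has a negative eigenvalue. We show that the starting points of all such runs form a null set.

Take $\sigma=\sigma_{\min}$, and use the coordinates $x=(y,Z(y,\rho u))$. Since $f$ and $g$ vanish on a neighborhood of $\bar y$ in $K$, we can write

$$b=\rho^2b_1,\qquad G_{yy}=\rho^2C_1,\qquad E=\rho E_1,\qquad \mu=\rho m.$$

The new coefficients are smooth in $(y,u,\rho)$ up to $\rho=0$, where $m=\sigma$. Put $r=\rho^2(a_y,a_z)$ and $\bar d=(\rho^2s_y,\rho^3s_z)$. The equations $(G+\mu I)r=\mu g$ and $(G+\mu I)\bar d=-\nu\mu r$ become

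$$\begin{aligned}
(mI+\rho C_1)a_y+E_1^{\mathrm T}a_z&=mb_1,& \rho E_1a_y+(A+\rho mI)a_z&=mu,\\
(mI+\rho C_1)s_y+\rho E_1^{\mathrm T}s_z&=-\nu ma_y,& E_1s_y+(A+\rho mI)s_z&=-\nu ma_z.
\end{aligned}$$

At $\rho=0$, both systems are block triangular and invertible, so their solutions are smooth. Integrating the Hessian along the step gives $p^+=\rho(u+\rho^2w)$ with $w$ smooth.

Choose a chart for $\omega$ near $\bar\omega$, and put $\xi=(\omega,\log\rho)$. The step takes the form

$$\xi^+=\xi+\nu\rho^2X(\omega,\rho),$$

with $X$ smooth up to $\rho=0$. Here $\theta=O(\rho^2)$. By (3.11), and by (3.8) with $y^*$ ranging over a neighborhood of $y$,

$$X(\omega,0)=\big(-\nabla_yW,\ -\sigma^2\operatorname{grad}_uW,\ -2\sigma^2W\big).$$

As $(\omega,\rho)\to(\bar\omega,0)$, the Jacobian of the step in these coordinates is therefore

$$I+\nu\rho^2(J+o(1)),\qquad J=\operatorname{diag}\big(-\mathcal H,\,-4\sigma^2W(\bar\omega)\big),$$

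where $\mathcal H$ is a positive definite matrix times the Hessian of $W$.

Choose a product inner product in which $J$ is symmetric. Split the space orthogonally into invariant subspaces $Y_1\ne\{0\}$ and $Y_2$, with $J\succeq aI$ on $Y_1$ for some $a>0$ and $J\preceq0$ on $Y_2$. The $\log\rho$ axis lies in $Y_2$.

For small $\kappa$, let $\mathcal O=\{\|\omega-\bar\omega\|<\kappa,\ 0<\rho<\kappa\}$, which is convex in $\xi$. Let $\Gamma$ be the set of points whose forward orbits stay in $\mathcal O$. Every such orbit has $\sum\rho_k^2=\infty$, since otherwise $\log\rho_k$ would converge while $\rho_k\to0$.

Suppose that two points of $\Gamma$ have a nonzero difference $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_2\|\le\|\Delta_1\|$. Since $\|\Delta_1\|\le2\kappa$, their values of $\log\rho$ differ by at most $2\kappa$. Integrating the Jacobian along the segment between them gives

$$\Delta^+=\Delta+s(J+\mathcal E)\Delta,\qquad s\ge\nu e^{-4\kappa}\rho^2,\qquad s\|J\|\le1,\qquad \|\mathcal E\|\le a/8,$$

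where $\rho$ belongs to the first point. Hence

$$\|\Delta_1^+\|\ge(1+3as/4)\|\Delta_1\|,\qquad \|\Delta_2^+\|\le(1+as/4)\|\Delta_1\|.$$

The inequality $\|\Delta_2\|\le\|\Delta_1\|$ thus persists, and $\|\Delta_1\|$ grows without bound. This is a contradiction. So $\Gamma$ is a Lipschitz graph over a subset of $Y_2$, and it has measure zero.

Countably many neighborhoods $\{\|\omega-\bar\omega\|<\kappa\}$ cover all pairs of Case (ii). A run converging to such a pair eventually enters one of the corresponding sets $\Gamma$. For runs from $\mathcal U$, the sequence $\sigma_k$ is fixed and each step is a local diffeomorphism at the current iterate. Preimages of null sets under local diffeomorphisms are null, which completes the proof. □

**Remark 3.2.** If $G$ and its derivative are bounded on $R^n$ and $\nu$ is sufficiently small, then Theorem 3.4 holds with $R^n$ in place of $\mathcal U$. By Remark 3.1 and (3.10), every step is then a unit step and a local diffeomorphism off the null set $S$. So almost every run is infinite, and an infinite run converging to a solution satisfying (1.3) is regular.

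## 4. Examples

The first example shows that the selected solution can be prescribed.

**Example 4.1.** Let $Q=\{y:a_i^{\mathrm T}y\le c_i,\ i=1,\dots,m\}$ be a polytope with nonempty interior. Let $\psi$ be an affine function with $\psi>1$ on $Q$ and with a unique minimizer $y^\circ$ on $Q$. Choose a smooth, even, convex function $\chi$ that is constant near $0$ and equals $|t|$ for $|t|\ge1$. Put

$$f(y,z)=\sum_{i=1}^m\max\{0,a_i^{\mathrm T}y-c_i\}^4+\chi\Big(\sqrt{\psi(y)^2+z^2}\Big)-\psi(y),\qquad z\in R.$$

This function is convex and $C^3$, and $S=Q\times\{0\}$. On $S$ we have $G=\operatorname{diag}(0,1/\psi)$, so $W=\psi/2$. The only stationary point is $y^\circ$.

By Theorem 3.2, every regular run converges to $(y^\circ,0)$. By Lemma 3.4, this includes the run from $(y,s)$ for every $y\in Q$ and all small $s\ne0$. Thus Algorithm 2.1 solves the linear program $\min_Q\psi$, although $f$ is constant on $Q\times\{0\}$. In contrast, (1.3) holds over the interior of $Q$, where the method of [2] converges to a solution near its starting point.

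**Example 4.2.** The test function of [1,2] is

$$f(x)=\frac12\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+\frac1{12}\sum_{i=1}^{n-1}a_i(x_i-x_{i+1})^4,\qquad a_i\ge0.$$

The algorithm preserves the sum of the coordinates, and $f$ is strongly convex on each hyperplane on which this sum is fixed. Hence all runs are bounded and (1.3) holds. On $S$, the Hessian is the constant Laplacian matrix of a path, so there are finitely many stationary values.

Every infinite run with $\liminf\mu_k=0$ therefore satisfies (3.17). For $\nu=37$ and $\sigma_{\min}=1/2$, we obtain $f(x_k)\sim1/(37k)$, for every $n\ge2$ and all weights. These two parameter values are taken from [1], but the experiments there use $\delta<1$.

**Example 4.3.** The second condition in (3.1) cannot be omitted. Let $f(y,z)=y^4+z^2$, and start at $(y_0,0)$ with $y_0>0$ small. All steps are unit steps, $z_k=0$, and

$$y_{k+1}=y_k-\frac{4\nu\sigma_k^2y_k^5}{(3+\sigma_ky_k)^2}.$$

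Thus $y_k\to0$ and $y_{k+1}^{-4}-y_k^{-4}\to16\nu\sigma_{\min}^2/9$. Hence $kf(x_k)\to9/(16\nu\sigma_{\min}^2)$, which differs from (3.14).

## 5. Concluding remarks

With $\delta=1$, regular runs of the Wang–Huang method reduce the gradient so slowly that $\sum\|g_k\|^2$ diverges. A drift of size $\|g_k\|^2$ therefore accumulates, and it moves the iterates along the solution set toward larger curvature. We have identified the limit flow, including its motion on the boundary of the solution set, and the constant in the resulting $1/k$ rate.

Our results do not cover $\delta<1$ or runs that violate (3.1). On the boundary of $S$, Theorem 3.2 gives stationarity for some Hessian eigenvalue. We have not shown that almost every run selects the largest one, and we do not know whether Assumption 3.2 can be removed.
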